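# Threshold Curves of Robin Hood Bidding Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Robin Hood bidding game, two players bid for the right to move a token, and before each auction a fraction $\lambda$ of the gap between their budgets passes from the richer player to the poorer. Almagor, Avni and Dafni proved that reachability games of this kind have a threshold budget, and found one game whose threshold is discontinuous in $\lambda$. We determine how the threshold can depend on $\lambda$ in general.

On $[0,\frac14)$, and up to an explicit contraction of the threshold towards $\frac12$, the possible curves are exactly the upper semicontinuous, piecewise rational functions that are continuous at $0$ and satisfy certain arithmetic conditions on their breakpoints and poles. Without the contraction, we characterize the uniform limits of curves on closed rational subintervals of $(0,\frac14)$. They include every continuous function into $[0,1]$.

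We then consider a regulator who chooses $\lambda$. Deciding whether some $\lambda$ brings the threshold below a given budget is $\Sigma_2^p$-complete. If the regulator instead announces a schedule over two fixed distinct rational factors in $[0,\frac14)$, the problem is undecidable.

**Keywords:** Bidding Games, Wealth Regulation, Parametric Analysis, Undecidability

## 1 Introduction

A *bidding game* [6] is played by moving a token along the edges of a graph. Two players share one unit of money, and each move is sold to the higher bidder, who pays the bid to the opponent. Player 1 tries to bring the token to a target, and Player 2 tries to keep it away. The winner is determined by a *threshold*: Player 1 wins if her initial budget is above it, and loses if it is below.

Almagor, Avni and Dafni [1] added a regulator to this model. In their *Robin Hood games*, a fraction $\lambda\in[0,\frac12)$ of the difference between the budgets is handed to the poorer player before every auction. They showed that thresholds exist for each $\lambda$. The regulator, however, has to choose $\lambda$, and so needs to know how the threshold responds to that choice.

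**Example 1.1** ([1, Section 3]). Take two vertices with edges to each other. The first also has an edge to a losing sink, and the second has an edge to the target. The threshold of the first vertex is $\frac{2-2\lambda}{3-4\lambda}$ for $\lambda<\frac14$. It climbs from $\frac23$ towards $\frac34$, and at $\lambda=\frac14$ it jumps to $1$.

This is the only game whose dependence on $\lambda$ is worked out in [1], where the authors doubt that their analysis can be automated. The example raises several questions. Does more redistribution always favor the same player? Where can jumps occur? Can a regulator find a factor that produces a desired outcome?

Our main result characterizes the possible threshold curves on $[0,\frac14)$, up to multiplying the distance of the threshold from $\frac12$ by a power of $1/((2-4\lambda)(3-4\lambda))$ (Theorem 4.2). From $\frac14$ onwards, every curve is constant. That curves are piecewise rational is to be expected. The substance of the theorem is a restriction on the complex poles of each piece, together with a converse that turns every function obeying the restrictions into a graph. The proof also computes the whole curve in exponential time.

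With no rescaling, we characterize the uniform limits of curves on closed rational subintervals of $(0,\frac14)$ (Theorem 4.12). Very little is ruled out there. For instance, Corollary 4.11 gives a game in which Player 1 wins with any positive budget for every $\lambda\in[0.01,0.24]$ except $\lambda=\sqrt2/10$, where she loses with any budget below $1$.

In Section 5 we turn to the regulator's task. Deciding whether some factor brings the threshold below a given budget is $\Sigma_2^p$-complete (Theorem 5.1). For schedules that switch between two fixed distinct rational factors below $\frac14$, the question is undecidable (Theorem 5.2).

The closest earlier characterization is due to Lehrer, Solan and Solan [7], who describe the value of a Markov decision process as a function of the discount factor. Their functions are continuous, their poles are constrained by one fixed circle, and their constructions use arbitrary real rewards and probabilities. Our curves jump, the circle changes from piece to piece, and only an unweighted graph is available. Our condition on poles resembles the theorems of Berstel and Soittola on $\mathbb N$-rational series (see [3]), and we realize it using an idea of Lind [8]. Robin Hood games are also a special case of bidding games with charging [2], for which a coNP upper bound on reachability thresholds is known. The repair problem of [2] asks for a charge at every vertex, whereas our regulator controls a single global factor.

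## 2 Preliminaries

A *game* consists of a finite directed graph $(V,E)$, possibly with self loops, and a set $T$ of sinks called *targets*. We write $\Gamma(v)$ for the set of out-neighbors of $v$. Given $\lambda\in[0,\frac12)$, a step has three phases.

1. Each budget $x$ becomes $(1-2\lambda)x+\lambda$.
2. The players bid simultaneously within their budgets. The higher bidder pays the bid to the other player, and Player 1 wins ties.
3. The winner moves the token along an edge.

The budgets sum to $1$, and Player 1 wins if the token reaches $T$. The threshold $\mathsf{Th}_\lambda(v)\in[0,1]$ is the number such that, from $v$, Player 1 has a winning strategy when her budget is larger, and Player 2 has one when her budget is smaller.

We change coordinates by setting
$$\beta=2-4\lambda\in(0,2],\qquad g_v(\beta)=2\,\mathsf{Th}_\lambda(v)-1\in[-1,1].$$
We call $g_v(\beta)$ the *value* of $v$, and the function $g_v$ a *curve*. Let $[y]=\max(-1,\min(1,y))$ denote *clipping*. For $y\in\mathbb R^V$, let $F_\beta(y)_v$ be $-1$ on targets, $1$ on the other sinks, and
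$$F_\beta(y)_v=\left[\frac{\max_{u\in\Gamma(v)}y_u+\min_{u\in\Gamma(v)}y_u}{\beta}\right]$$
elsewhere. The fixed points of $F_\beta$ correspond to the functions with the *average property* of [1].

**Theorem 2.1** ([1, Sections 4.3 and 4.4]). *Thresholds exist, and $g(\beta)$ is the greatest fixed point of $F_\beta$.*

The map $F_\beta$ is monotone and continuous. Hence $g(\beta)=\lim_n F_\beta^n(\mathbf 1)$, and $y\le F_\beta(y)$ implies $y\le g(\beta)$. If we add vertices to a game without adding edges out of the old ones, then the old values are unchanged, and the new values are the greatest solution of the new equations.

For $\beta\le1$, the map $F_\beta$ sends $\{-1,0,1\}^V$ to itself in a way that does not depend on $\beta$. Every curve is therefore constant on $(0,1]$. **Unless stated otherwise, we assume $\beta\in(1,2]$**, that is, $\lambda\in[0,\frac14)$.

In constructions we identify a vertex with its value, and write $\langle a_1,\dots,a_r\rangle$ for a new vertex with neighbors $a_1,\dots,a_r$. Sinks provide $\pm1$, and $\langle1,-1\rangle=0$. We have
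$$\langle a,b\rangle=[(a+b)/\beta],\qquad \langle a,0\rangle=a/\beta,\qquad \langle a\rangle=[2a/\beta].$$
We call the second vertex a *delay* and the third an *amplifier*. A chain of $\ell$ amplifiers has value $\mathrm{amp}^\ell(a)=[(2/\beta)^\ell a]$. Finally, $\rho(A)$ denotes the spectral radius of a matrix $A$.

## 3 Two Instructive Examples

This section presents two ways in which a curve can jump. Both become building blocks later.

### 3.1 A Jump Forced by a Pole

Suppose that $f$ and $-f$ are curves, and add vertices $p=\langle f,q\rangle$ and $q=\langle-f,p\rangle$. For $\beta>1$ these equations define a contraction in the maximum norm. Their only solution is
$$p=\frac{f}{\beta+1},\qquad q=-\frac{f}{\beta+1}.$$
The case $f=1$ is Example 1.1. At $\beta=1$ it has the larger solution $(p,q)=(1,0)$. Thus the jump occurs just as $\beta$ descends to the modulus of the pole $-1$. We will see that no formula for a curve remains valid past the modulus of one of its poles.

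Set
$$\sigma=\frac1{\beta(\beta+1)}\in\left[\tfrac16,\tfrac12\right).$$
By repeating the construction $k$ times and adding delays, we obtain the curves $\pm\beta^j\sigma^k$ for all integers $j$ and $k\ge\max(j,0)$.

### 3.2 A Jump on Demand

For every vertex $a$ we have
$$\mathrm{neg}(a):=\big\langle\langle a,0,1\rangle,\langle-1,0\rangle\big\rangle=\frac{\min(a,0)}{\beta^2},\qquad
\mathrm{pos}(a):=\big\langle\langle a,0,-1\rangle,\langle1,0\rangle\big\rangle=\frac{\max(a,0)}{\beta^2}.$$
A *switch* with input $d$ and length $\ell$ is the cycle defined by
$$y=\mathrm{neg}\big(\langle \mathrm{amp}^\ell(y),d\rangle\big).$$
Intuitively, the amplifiers are a waiting period, during which redistribution draws the budgets together. By repeating it, Player 1 can turn a tiny advantage at $d$ into a large one.

**Lemma 3.1.** *If $d\ge0$ then $y=0$. If $d<0$ then $y\le d/\beta^3$. If $d<0$ and $(2/\beta)^\ell\ge8$, then $y\le-\frac18$.*

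*Proof.* The equation of the cycle is
$$y=\beta^{-2}\min\left(0,\left[\frac{[(2/\beta)^\ell y]+d}{\beta}\right]\right).$$
Every solution has $y\le0$. If $d\ge0$, then $0$ is a solution, so it is the greatest. If $d<0$, the outer bracket is at most $d/\beta$, which gives the second claim.

For the third claim, suppose that neither clipping is active. Then $y=((2/\beta)^\ell y+d)/\beta^3<y$, which is impossible. So one of the brackets equals $-1$, and $y\le-\beta^{-3}\le-\frac18$. ∎

For instance, $\langle\langle1,-\beta^{-1}\rangle,-\beta^{-3}\rangle=(\beta^2-\beta-1)/\beta^4$. A long enough switch with this input jumps when $\beta$ is the golden ratio.

## 4 Characterization of Threshold Curves

**Definition 4.1.** For $a\ge1$, a monic polynomial $Q\in\mathbb Z[z]$ is *$a$-stable* if each of its complex roots either has modulus less than $a$, or equals $a\zeta$ for a root of unity $\zeta\neq1$.

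A function $h\colon(1,2]\to\mathbb R$ is *admissible* if it is upper semicontinuous, it is continuous at $2$, and there are algebraic numbers $1=a_0<\dots<a_m=2$ such that:

- on each $(a_{i-1},a_i)$ we have $h=P_i/Q_i$, where $P_i\in\mathbb Z[z]$ and $Q_i$ is $a_{i-1}$-stable;
- $h(a_i)\in\mathbb Q(a_i)$ for $0<i<m$.

An $a$-stable polynomial has no zero in $[a,2]$. Each piece is therefore Lipschitz, and $h$ is bounded.

**Theorem 4.2.** *For $h\colon(1,2]\to\mathbb R$, the following are equivalent.*

1. *$h$ is admissible.*
2. *$\sigma^kh$ is a curve for all sufficiently large $k$.*
3. *$\sigma^kh$ is a curve for some $k\ge0$.*

In Section 4.1 we show that every curve is admissible. This gives (3)⇒(1), since $\sigma^{-k}$ is an integer polynomial that is positive on $(1,2]$. The implication (2)⇒(3) is trivial. For (1)⇒(2), we simulate circuits by games in Section 4.2, realize a single piece in Section 4.3, and join the pieces in Section 4.4. Section 4.5 treats curves without the factor $\sigma^k$.

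### 4.1 Every Curve Is Admissible

Fix a game with $n$ vertices. In this subsection $\beta$ ranges over $(0,2]$.

A *pattern* is a pair $\pi=(A,b)$ of a $V\times V$ matrix and a vector, such that each $v\in V$ satisfies one of the following:

- row $v$ of $A$ is zero, and $b_v=\pm1$;
- row $v$ of $A$ is $e_u+e_w$ for some $u,w\in\Gamma(v)$, and $b_v=0$.

Here $e_u$ is a unit vector. There are at most $(n^2+2)^n$ patterns, and for every $y$ some pattern satisfies $F_\beta(y)=Ay/\beta+b$. The next lemma says that the greatest fixed point always has an attracting pattern.

**Lemma 4.3.** *For every $\beta$ there is a pattern with $g(\beta)=Ag(\beta)/\beta+b$ and $\rho(A)<\beta$.*

*Proof.* Write $g=g(\beta)$. For $\epsilon>0$, let $g_\epsilon$ be the greatest fixed point of the monotone map $F_\beta+\epsilon\mathbf 1$ on $[-1,1+\epsilon]^V$. Since $g\le F_\beta(g)+\epsilon\mathbf 1$, we have $g_\epsilon\ge g$, and hence $g_\epsilon\ge g+\epsilon\mathbf 1$. As $\epsilon\to0$, every limit point of $g_\epsilon$ is a fixed point of $F_\beta$ that is at least $g$. Thus $g_\epsilon\to g$.

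Some pattern satisfies $F_\beta(g_\epsilon)=Ag_\epsilon/\beta+b$ along a sequence $\epsilon\to0$. In the limit, $g=Ag/\beta+b$. For $\epsilon$ in this sequence, the positive vector $\Delta=g_\epsilon-g$ satisfies $A\Delta=\beta(\Delta-\epsilon\mathbf 1)<\beta\Delta$. Since $A$ is nonnegative, $\rho(A)<\beta$. ∎

**Proposition 4.4.** *Every curve is upper semicontinuous on $(0,2]$, and its restriction to $(1,2]$ is admissible.*

*Proof.* If $\beta_i\to\beta$, then every limit point of $g(\beta_i)$ is a fixed point of $F_\beta$, and so is at most $g(\beta)$. This is upper semicontinuity.

*The pieces.* For a pattern $\pi$, put $r^\pi(z)=z(zI-A)^{-1}b$. Call $\pi$ *valid at $\beta$* if $\rho(A)<\beta$ and $r^\pi(\beta)$ is a fixed point of $F_\beta$. By Lemma 4.3, $g(\beta)$ is the greatest of the vectors $r^\pi(\beta)$ with $\pi$ valid. In particular, $g_v(\beta)\in\mathbb Q(\beta)$.

Over all patterns and vertices, consider the functions
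$$\det(zI-A),\quad r^\pi_u-r^{\pi'}_w,\quad r^\pi_u\pm1,\quad r^\pi_u+r^\pi_w\pm z,\quad r^\pi_u+r^\pi_w-zr^\pi_v. \tag{1}$$
Discard those that vanish identically. Let $Z$ consist of $0,1,2$ and the zeros in $(0,2]$ of the remaining ones. This is a finite set of algebraic numbers. Between consecutive points $a<a'$ of $Z$, all the functions in (1) have constant sign. Since $\rho(A)$ is an eigenvalue of $A$, the set of valid patterns is constant on $(a,a')$, and so is the order among their vectors. Hence a single valid pattern gives $g=r^\pi$ on $(a,a')$, and it has $\rho(A)\le a$.

Write $r^\pi_v=P/Q$ in lowest terms, with $Q$ monic. Then $Q$ divides $\det(zI-A)$, and $P,Q\in\mathbb Z[z]$ by Gauss's lemma. The roots of $Q$ have modulus at most $a$. By the Perron–Frobenius theorem, an eigenvalue of $A$ of modulus $\rho(A)$ is $\rho(A)$ times a root of unity. Finally, $Q(a)\ne0$ because $g_v$ is bounded. So $Q$ is $a$-stable whenever $a\ge1$.

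*Continuity at $2$.* We use the uniqueness argument for ordinary bidding games [6]. Let $S$ be the set of vertices from which $T$ is unreachable. Iterating $F_\beta$ from $\mathbf 1$ shows that $g(\beta)=1$ on $S$ for all $\beta$. Let $y$ be a limit point of $g(\beta)$ as $\beta\to2$. Then $y\le g(2)$ is a fixed point of $F_2$, and it equals $1$ on $S$.

Suppose that $M=\max_v(g_v(2)-y_v)>0$. Among the vertices that attain $M$, let $W$ consist of those with minimal $y_v$. A vertex $v\in W$ is not a sink. No clipping occurs at $\beta=2$, so the minima of $g(2)$ and $y$ over $\Gamma(v)$ differ by exactly $M$. Any neighbor $u$ that minimizes $y$ therefore attains $M$, and so $y_u\ge y_v$. Since $y_v$ is the average of the extreme neighbors, $y$ is constant on $\Gamma(v)$, and $\Gamma(v)\subseteq W$. Thus no sink is reachable from $W$. This gives $W\subseteq S$, which contradicts $M>0$. ∎

The numerators in (1) have degree $O(n)$ and coefficients of $O(n\log n)$ bits. Isolating their real roots and testing the patterns on each cell gives the following.

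**Corollary 4.5.** *The breakpoints, the pieces and the values at the breakpoints of all the curves of a game with $n$ vertices can be computed in time $2^{O(n\log n)}$.*

### 4.2 Games as Circuits

A *monotone circuit* has binary gates $+$, $\max$ and $\min$.

**Lemma 4.6.** *Let $\Psi$ be a monotone circuit with $S$ gates, and let $D=2S$. On top of given input vertices $a_1,\dots,a_r$, we can build in polynomial time an acyclic gadget whose value is $\beta^{-D}\Psi(a_1,\dots,a_r)$ whenever all $|a_i|\le2^{-S}/3$.*

*Proof.* Let $s=1/(\beta+1)\in[\frac13,\frac12)$. For $|a|,|b|\le\frac13$ we have
$$\big\langle\langle a,b\rangle,0\big\rangle=\frac{a+b}{\beta^2},\quad
\big\langle\langle a,b,-s\rangle,\langle s,0\rangle\big\rangle=\frac{\max(a,b)}{\beta^2},\quad
\big\langle\langle a,b,s\rangle,\langle-s,0\rangle\big\rangle=\frac{\min(a,b)}{\beta^2},$$
where $\pm s$ are auxiliary inputs supplied by Section 3.1. Order the gates topologically. We compute gate $i$ with the factor $\beta^{-2i}$, using delays to bring its inputs to the factor $\beta^{-2(i-1)}$. Each gate at most doubles the largest absolute value, so the bound $\frac13$ is never exceeded. ∎

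Let $J\subseteq(1,2]$. We call $f\colon J\to\mathbb R$ *constructible on $J$* if, for every $j\in\mathbb Z$ and all sufficiently large $k$, the function $\beta^j\sigma^kf$ agrees on $J$ with a curve. Nothing is required of that curve outside $J$. We omit $J$ when it is $(1,2]$. Our goal is to show that admissible functions are constructible.

Functions that are constructible on $J$ are bounded, and they include $\pm1$ by Section 3.1. They are closed under multiplication by $\beta$ and, by Lemma 4.6, under $+$, $\max$ and $\min$. Consequently, if $\pm f$ are constructible on $J$, then so are $\pm Pf$ for every $P\in\mathbb Z[z]$. Negation is not available in general, because curves are upper semicontinuous.

### 4.3 Realizing a Single Piece

Division requires cycles. We first show that a game can solve any attracting linear system with nonnegative coefficients and a bounded solution.

**Lemma 4.7.** *Let $m\ge1$, and let $B$ be a nonnegative integer matrix with $\rho(B)<\beta^m$ for all $\beta\in J\ne\emptyset$. Suppose that $y\colon J\to\mathbb R^r$ is bounded and satisfies $\beta^my=By+u$, where the coordinates of $u$ are constructible on $J$. Then the coordinates of $y$ are constructible on $J$.*

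*Proof.* Iterating the equation gives
$$\beta^{mt}y=B^ty+\sum_{i<t}\beta^{m(t-1-i)}B^iu,$$
which has the same form. Since $\rho(B)<2^m$, the row sums of $B^t$ are less than $2^{mt}$ for large $t$. We may therefore assume that the row sums of $B$ are less than $2^m$.

Let $\epsilon=\beta^j\sigma^k$ with $k$ large. For each $i$, take a complete binary tree of height $m$. For every $i'$, replace $B_{ii'}$ of its leaves by the root of tree $i'$. Replace one further leaf by a vertex with value $\epsilon u_i$ on $J$, and the remaining leaves by $0$.

Fix $\beta\in J$. Without clipping, the equations at the roots are $\beta^mx=Bx+\epsilon u$. As $y$ and $u$ are bounded, $x=\epsilon y$ causes no clipping when $k$ is large, so it extends to a fixed point. Clipping is 1-Lipschitz, so the vector $\Delta$ of absolute differences between two fixed points at the roots satisfies $\beta^m\Delta\le B\Delta$. This forces $\Delta=0$. Hence the roots have values $\epsilon y$. ∎

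Poles on the boundary circle need a change of coordinates that makes a matrix nonnegative without increasing its spectral radius. The following lemma is a variant of Lind's construction [8].

**Lemma 4.8.** *Let $\theta\ge1$ be an algebraic integer of degree $d$ whose other conjugates have modulus less than $\theta$. Let $C$ be the companion matrix of its minimal polynomial. There are $t\ge1$, an integer matrix $W$ whose columns generate $\mathbb Z^d$, a nonnegative integer matrix $B$, and a positive row vector $\nu$, such that $C^tW=WB$ and $\nu B=\theta^t\nu$.*

*Proof.* If $\theta=1$, then $C=(1)$ and the claim is trivial. Otherwise, choose real eigenvectors with $Cw=\theta w$, $\phi C=\theta\phi$ and $\phi w=1$. For every $x$ we have $C^tx=\theta^t(\phi x)w+o(\theta^t)$.

By Dirichlet's approximation theorem, there are arbitrarily large $N$ and vectors $q\in\mathbb Z^d$ with $\|Nw-q\|_1\le\frac12$. Let the columns of $W$ be $q$ and $q\pm e_i$ for $1\le i\le d$. They generate $\mathbb Z^d$, and we fix $N$ so large that $\phi$ is positive on all of them. Every integer vector $Lq+z$, with $L\in\mathbb N$ and $\|z\|_1\le L$, is a sum of $L$ columns.

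For a column $x$, let $L=\lfloor\theta^t(\phi x)/N\rfloor$. Then $C^tx-Lq=L(Nw-q)+o(L)$, which has $1$-norm at most $L$ for large $t$. So $C^tx$ is a nonnegative integer combination of the columns. These combinations define $B$, and we take $\nu=\phi W$. ∎

**Proposition 4.9.** *Let $1\le a<2$, let $Q$ be $a$-stable, and let $P\in\mathbb Z[z]$. Then $\pm P/Q$ are constructible on $(a,2]$.*

*Proof.* We work on $J=(a,2]$. By factoring $Q$, it suffices to show that if $Q$ is irreducible and $\pm f$ are constructible on $J$, then so are $\pm f/Q$.

Let $C$ be the companion matrix of a monic $M\in\mathbb Z[z]$. Then $1/M(z)$ is an entry of
$$(zI-C)^{-1}=(z^tI-C^t)^{-1}\sum_{i<t}z^{t-1-i}C^i.$$
Thus for each $t\ge1$ there is a vector $p_t$ of integer polynomials such that
$$1/M(z)\ \text{ is a coordinate of }\ (z^tI-C^t)^{-1}p_t(z). \tag{2}$$

*The case that all roots of $Q$ have modulus less than $a$.* Take $M=Q$, and choose $t$ such that the absolute row sums of $C^t$ are less than $a^t$. Then $y=(\beta^tI-C^t)^{-1}p_t(\beta)f$ is bounded on $J$. Split $C^t=C_+-C_-$ into its positive and negative parts. We have
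$$\beta^t\begin{pmatrix}y\\-y\end{pmatrix}=\begin{pmatrix}C_+&C_-\\C_-&C_+\end{pmatrix}\begin{pmatrix}y\\-y\end{pmatrix}+\begin{pmatrix}p_tf\\-p_tf\end{pmatrix}.$$
The block matrix has row sums less than $a^t$. By Lemma 4.7, $\pm y$ are constructible on $J$, and $f/Q$ is a coordinate of $y$ by (2).

*The case that $Q$ has a root of modulus $a$.* Choose $m$ such that every root of modulus $a$ has $m$-th power $\theta:=a^m$. Let $M$ be the minimal polynomial of $\theta$. Its roots are $m$-th powers of roots of $Q$, so Lemma 4.8 applies and provides $t,W,B,\nu$.

Since $Q$ is irreducible and shares a root with $M(z^m)$, we have $M(z^m)=Q(z)R(z)$ for some $R\in\mathbb Z[z]$. As $Q(a)\ne0$, it follows that $R(a)=0$. The columns of $W$ generate the integer lattice, so $p_t(z^m)=Wp(z)$ for a vector $p$ of integer polynomials. By (2) and $C^tW=WB$, the function $f/Q=Rf/M(\beta^m)$ is a coordinate of $Wy$, where
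$$y=(\beta^{mt}I-B)^{-1}p(\beta)R(\beta)f.$$
In the norm $\|x\|=\sum_i\nu_i|x_i|$, the matrix $B$ has operator norm at most $a^{mt}$. Hence $\rho(B)<\beta^{mt}$ on $J$, and
$$\|y\|=O\left(\frac{|R(\beta)|}{\beta^{mt}-a^{mt}}\right).$$
This is bounded because $R(a)=0$. Lemma 4.7 applies to both $y$ and $-y$, so $\pm Wy$ are constructible on $J$. ∎

### 4.4 Joining the Pieces

We need to detect an algebraic breakpoint and to prescribe the value there.

**Lemma 4.10.** *Let $a\in(1,2)$ be algebraic.*

1. *There is a function $d_a$ with the sign of $\beta-a$, such that $\pm d_a$ are constructible and $|d_a(\beta)|\ge c|\beta-a|$ for some $c>0$.*
2. *The indicator functions of $(1,a]$ and $[a,2]$ are constructible.*
3. *For each $x\in\mathbb Q(a)$ there is a constructible Lipschitz function $e$ with $e(a)=x$.*

*Proof.* (1) Take a primitive irreducible $M\in\mathbb Z[z]$ with $M(a)=0$ and $M'(a)>0$. Choose rationals $p<a<q$ such that $a$ is its only root in $[p,q]$. Let $L_p$ and $L_q$ be increasing linear integer polynomials that vanish at $p$ and $q$, respectively. Put $d_a=\max(L_q,\min(M,L_p))$. This function is continuous on $[1,2]$, has the sign of $\beta-a$, and equals $M$ near $a$. The claims follow.

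(2) Let $d=\pm d_a$. We construct the indicator of $\{d\ge0\}$. Fix $b\in(a,2)$, and multiply $d$ by a positive integer so that $|d|\ge1$ on $[b,2]$. Choose $\ell$ with $(2/b)^\ell\ge8$. Let $\epsilon=\beta^{j+3}\sigma^k$, with $k$ large enough that $\epsilon\le\frac18$. Feed $\beta^3\epsilon d$ to a switch $y$ of length $\ell$. By Lemma 3.1, $y=0$ where $d\ge0$, and $y\le-\epsilon$ elsewhere. Hence $\mathrm{pos}(\langle y,\epsilon\rangle)$ is $\beta^j\sigma^k$ times the required indicator.

(3) Write $x=P_0(a)/N$, with $P_0\in\mathbb Z[z]$ and $N\ge1$ an integer. For every prime $p$, the ring $\mathbb Z[a]/p\mathbb Z[a]$ is a quotient of $\mathbb F_p[z]/(M)$, which is finite because $M$ is primitive. By induction on the prime factors of $N$, the ring $\mathbb Z[a]/N\mathbb Z[a]$ is finite too.

Two of the sums $1+a+\dots+a^i$ are therefore congruent modulo $N$. Their difference gives $Q(a)=NP_1(a)$, where $P_1\in\mathbb Z[z]$ and $Q$ has the form $z^i(1+z+\dots+z^{n-1})$. This polynomial is $1$-stable. By Proposition 4.9, $e=P_0P_1/Q$ is as required. ∎

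We can now complete the proof of the main result.

*Proof of Theorem 4.2, (1)⇒(2).* Let $h$ be admissible. After adding an integer, we may assume that $0\le h\le K$ for an integer $K$. Put $J_i=(a_{i-1},a_i)$ for $i<m$, and $J_m=(a_{m-1},2]$. By Proposition 4.9 and continuity at $2$, the function $h$ is constructible on each $J_i$.

Let $H_i$ equal $h$ on $J_i$ and $K$ elsewhere. We claim that $H_i$ is constructible. The indicator $\chi_i$ of the complement of $J_i$ is constructible by Lemma 4.10(2). Let $\epsilon=\beta^{j+5}\sigma^k$ with $k$ large, and let $X$ be a vertex with value $\epsilon h$ on $J_i$. Consider
$$\mathrm{neg}\Big(\big\langle\mathrm{pos}(X),\ \beta^{-2}\epsilon K(\chi_i-1)\big\rangle\Big).$$
On $J_i$ its value is $\beta^{-5}\epsilon(h-K)$. Outside $J_i$ the argument of $\mathrm{neg}$ is nonnegative, whatever $X$ is, so the value is $0$. Thus $H_i-K$ is constructible, and so is $H_i$.

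For $0<i<m$, Lemma 4.10(3) gives $e_i$ with $e_i(a_i)=h(a_i)$. The one-sided limits of $h$ at $a_i$ are at most $h(a_i)$, the adjacent pieces are Lipschitz, and $h$ is bounded. Hence $h(\beta)-e_i(\beta)\le K'|\beta-a_i|$ on $(1,2]$ for some $K'$. For a large integer $N$, the constructible function
$$U_i=e_i+N\max(d_{a_i},-d_{a_i})$$
is then at least $h$ everywhere, and equals $h$ at $a_i$. We conclude that
$$h=\min(H_1,\dots,H_m,U_1,\dots,U_{m-1})$$
is constructible. ∎

**Remark.** The factor $\sigma^k$ cannot be omitted. The function $\beta-1$ is admissible and has values in $(0,1]$, but it is not a curve, since every $r^\pi(z)$ is bounded as $z\to\infty$. Note also that a constant of the form $P/Q$ with $Q$ monic is an integer. So a threshold that stays constant over an interval of factors must be $0$, $\frac12$ or $1$.

### 4.5 Curves Without Rescaling

Fix an interval $I=[p,q]\subset(1,2)$ with rational endpoints. On $I$, every amplifier multiplies by at least $2/q>1$, which lets us undo the contraction.

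**Corollary 4.11.** *Let $K\subseteq I$ be a nonempty finite union of closed intervals with algebraic endpoints, where single points are allowed. There is a vertex whose threshold is $1$ for $\beta\in K$ and $0$ for $\beta\in I\setminus K$.*

*Proof.* Let $d$ be the maximum of $\min(d_a,-d_b)$ over the intervals $[a,b]$ of $K$. Then $d\ge0$ exactly on $K$. Feed $\sigma^kd$, for large $k$, to a switch $y$ of length $\ell$ with $(2/q)^\ell\ge8$. We get $y=0$ on $K$ and $y\le-\frac18$ on $I\setminus K$. The vertex $\langle y,\sigma^4\rangle$ is positive on $K$, negative on $I\setminus K$, and bounded away from $0$. A chain of amplifiers brings it to $\pm1$. ∎

**Theorem 4.12.** *A function $h\colon I\to[-1,1]$ is a uniform limit of curves on $I$ if and only if it is upper semicontinuous, has one-sided limits everywhere, and is continuous at every transcendental point.*

*Proof.* Curves have these three properties, and uniform limits preserve them.

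For the converse, fix $\ell$ so large that
$$h^*=\beta^{-1}+\beta^3(\beta/2)^\ell h$$
takes its values in a compact subinterval of $(0,1)$. It has the same three properties. Let $\eta>0$ be small. By compactness, finitely many algebraic points cut $I$ into open cells of length at most $\eta$, on each of which $h^*$ varies by at most $\eta$. Let $K_1,\dots,K_r$ be the closures of these cells, together with the cutting points themselves. Choose $\beta_i$ in the interior of $K_i$, or as its only point, and put $x_i=h^*(\beta_i)$. By upper semicontinuity, $\max\{x_i:\beta\in K_i\}$ is within $\eta$ of $h^*(\beta)$ throughout $I$.

We approximate $x_i$ by expanding it in base $\beta_i$. Put $\xi_0=x_i$ and $\xi_{n+1}=\beta_i\xi_n-c_n$, where $c_n=1$ if $\xi_n\ge0$ and $c_n=-1$ otherwise. All the $\xi_n$ lie in $[-1,1]$. Build the chain $Y_N=0$, $Y_n=\langle c_n,Y_{n+1}\rangle$, and let $X_i=Y_0$. Then $|X_i(\beta_i)-x_i|\le p^{-N}$. The Lipschitz constants of the $Y_n$ on $I$ satisfy $L_n\le2+L_{n+1}/p$, so they are at most $2p/(p-1)$. For large $N$, the value $X_i$ is therefore within $O(\eta)$ of $x_i$ on $K_i$, and it is positive there.

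Amplifying the switch from the proof of Corollary 4.11 gives a vertex $m_i$ that is $0$ on $K_i$ and $-1$ on $I\setminus K_i$. Thus $u_i=\langle X_i,m_i\rangle$ equals $X_i/\beta$ on $K_i$, and is at most $0$ on the rest of $I$. With $X(\beta)=\max\{X_i(\beta):\beta\in K_i\}$, we obtain
$$w:=\big\langle\langle u_1,\dots,u_r,-1\rangle,\ \langle1,-\beta^{-2}\rangle\big\rangle=\beta^{-3}(X-\beta^{-1}).$$
Since $X=h^*+O(\eta)$, we have $\mathrm{amp}^\ell(w)=h+O(\eta)$, where the constants do not depend on $\eta$. ∎

## 5 Choosing the Redistribution Factor

We now consider a regulator who wants Player 1 to win from a given budget. We treat a constant factor first, and then a factor that varies with time.

### 5.1 A Constant Factor

**Theorem 5.1.** *Given a game, a vertex $v$ and a rational $x$, it is $\Sigma_2^p$-complete to decide whether $\mathsf{Th}_\lambda(v)<x$ for some $\lambda\in[0,\frac12)$. It is $\Sigma_2^p$-hard even to distinguish between games where $\mathsf{Th}_\lambda(v)=0$ for some rational $\lambda$, and games where $\mathsf{Th}_\lambda(v)>\frac12$ for all $\lambda$.*

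Intuitively, the digits of $\beta$ encode an existentially quantified assignment. The value of a cycle then descends through the universally quantified assignments, and stops if it meets a counterexample. Monotone maps that scan assignments in this way appear in [5]. Here the map has to be built from a graph whose coefficients all move with $\beta$.

*Proof.* *Membership.* Add the functions $r^\pi_v-(2x-1)$ to the list (1). The set $\{\beta:g_v(\beta)<2x-1\}$ is open in $(0,2]$. If it is nonempty, it therefore contains a whole interval between consecutive points of $Z$. Distinct roots of integer polynomials of polynomial degree and bit length are at least $2^{-\mathrm{poly}}$ apart [9]. So the set contains a rational $\beta$ of polynomial length, which we guess. We then check universally that $r^\pi_v(\beta)<2x-1$ for every pattern such that $\beta I-A$ is invertible and $r^\pi(\beta)$ is a fixed point. This is correct by Lemma 4.3.

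*Encoding a formula.* We reduce from deciding $\exists p\,\forall q\,\varphi(p,q)$, where $p$ and $q$ have $n\ge1$ bits each [11]. For a real $t$, put $t_n=t$, and for $i=n,\dots,1$ put
$$b_i=\min(1,\max(0,t_i-2^{i-1}+1)),\qquad t_{i-1}=t_i-2^{i-1}b_i,\qquad p_i=2b_i-1.$$
Every $p_i$ lies in $[-1,1]$. If $t$ is an integer in $[0,2^n)$, then the $p_i$ are its bits, written as $\pm1$. Define $q_i$ from $-y$ in the same way. Let $\psi$ be the result of evaluating $\neg\varphi$ on these numbers, with $\max$, $\min$ and $-$ in place of $\vee$, $\wedge$ and $\neg$. Set
$$\Phi(t,y)=2\big(\psi-\min\nolimits_i|p_i|\big)+1.$$

Round all the $p_i$ and $q_i$ by sign, and let $\mu$ be their least absolute value. By induction, subformulas that are true after rounding evaluate to at least $\mu$, and false ones to at most $-\mu$. This has two consequences.

- (a) If an integer $t\in[0,2^n)$ encodes a witness $p$, then $\Phi(t,y)\le-1$ for every real $y$.
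- (b) If there is no witness, then for every real $t$ some integer $y\in(-2^n,0]$ has $\Phi(t,y)\ge1$.

*Making it monotone.* The function $\Phi$ has a polynomial-size circuit with inputs $t,y,1$ and gates $+$, $-$ (unary) and $\max$. For each gate $G$ we choose an integer $K_G\ge1$, and compute $K_Gy$ and $K_Gy\pm G$ monotonically from $y,\pm t,\pm1$. At the inputs we take $K_G=2$. Negation swaps the two signs. At a binary gate with arguments $G$ and $H$ we take $K_G+K_H$. Sums are immediate, and
$$(K_G+K_H)y+\max(G,H)=\max\big((K_Gy+G)+K_Hy,\ (K_Hy+H)+K_Gy\big).$$
For the opposite sign we use $\min$. This yields a polynomial-size monotone circuit $\Psi$ for $Ky+\Phi(t,y)$, where $K\ge1$ has polynomial length. Let $D$ be as in Lemma 4.6.

*Closing the cycle.* Let $\eta=2^{-n-3}/K$. Choose a polynomially bounded $m$ such that
$$1/\eta\le(3/2)^{D+m+2}/K\le2^m,$$
and let $R$ be the ceiling of the middle term. Take a binary tree of height $m$ whose first $R$ leaves are an input vertex and whose other leaves are $0$. It multiplies small inputs by $R\beta^{-m}$, and it has $O(m)$ vertices once equal subtrees are merged.

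Put $\gamma(\beta)=KR\beta^{-(D+m+2)}$, so that $1\le\gamma(\frac32)\le1+\eta$. Let $t=N(\beta-\frac32)$, where $N$ is an even integer of polynomial length. We take $N$ so large that $|t|\le2^n+1$ implies both $|\gamma(\beta)-1|\le2\eta$ and $|\beta-\frac32|\le\frac14$.

Let $\epsilon=\sigma^k$ for a sufficiently large, polynomially bounded $k$. Section 3.1 and Lemma 4.6 provide polynomial-size games that have the following values on all of $(1,2]$:
$$\pm\epsilon,\qquad\pm\epsilon t,\qquad2^{n+1}\epsilon,\qquad u=\beta^{-3}\epsilon\big(2\max(0,|t|-2^n)-1\big).$$
Feed a new vertex $y$, together with $\pm\epsilon t$ and $\pm\epsilon$, to the gadget for $\Psi$. Pass the result through the tree and then through $\mathrm{neg}$, and identify the output with $y$. The value $g_y$ is the greatest fixed point of the monotone map $L\colon[-1,1]\to[-1,0]$ given by one trip around this cycle.

Suppose that $|t|\le2^n+1$ and $Y\in[-2^{n+1}\epsilon,0]$. By the choice of $k$, all the gadgets are exact, and homogeneity gives
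$$L(Y)=\min\Big(0,\ \gamma\cdot\big(Y+\tfrac{\epsilon}{K}\Phi(t,Y/\epsilon)\big)\Big).$$
Moreover, $|(\gamma-1)Y|\le\epsilon/(2K)<\gamma\epsilon/K$. In case (a), $L(Y)<Y$ throughout this range, so $g_y<-2^{n+1}\epsilon$. In case (b), some $Y\ge-2^n\epsilon$ has $L(Y)\ge Y$, so $g_y\ge-2^n\epsilon$.

*The output.* Let $o=\langle\mathrm{pos}(\langle y,2^{n+1}\epsilon\rangle),u\rangle$. If $t$ encodes a witness, then $\beta$ is rational and $o=-\epsilon/\beta^4$.

If there is no witness, then $o\ge\epsilon/\beta^4\ge6^{-k}/16$ on all of $(1,2]$. Indeed, for $|t|\le2^n+1$ this follows from the bound on $g_y$, and for other $t$ it follows from $u\ge\beta^{-3}\epsilon$. By upper semicontinuity, $o>0$ at $\beta=1$, and hence on $(0,1]$.

Finally, let $v$ be a chain of $O(k)$ amplifiers on top of $o$. This preserves positivity, and it turns $-\epsilon/\beta^4$ into $-1$ when $\beta\le\frac74$. ∎

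### 5.2 A Schedule of Factors

A *schedule* is a sequence $\lambda_0,\lambda_1,\dots$ that is announced before the play. Step $t$ uses $\lambda_t$, and strategies may depend on $t$. Put $\beta_t=2-4\lambda_t$ and
$$g^t=\lim_{N\to\infty}F_{\beta_t}\circ\dots\circ F_{\beta_{N-1}}(\mathbf 1).$$
The limit is decreasing, and $(g^t)$ is the greatest sequence that satisfies $g^t=F_{\beta_t}(g^{t+1})$ for all $t$.

The vector $g^0$ gives the thresholds, after rescaling budgets by $x\mapsto2x-1$. To see this, we use the following fact from the proof of [1, Lemma 4.2]. If Player 1's rescaled budget at a non-sink $v$ is above $F_\beta(y)_v$, she can ensure that it is above $y_u$ at the next vertex $u$. If it is below, Player 2 can keep it below. Thus, below $g^0_v$, Player 2 keeps the budget below $g^t$ forever, and no target is reached. Above $g^0_v$, Player 1 stays above one of the finite compositions. As her budget cannot exceed $1$, the play must end before time $N$, at a sink of value $-1$.

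**Theorem 5.2.** *Fix distinct rationals $\lambda',\lambda''\in[0,\frac14)$. Given a game and a vertex $v$, it is undecidable whether some schedule over $\{\lambda',\lambda''\}$ lets Player 1 win from $v$ with budget $\frac14$. This holds even under the promise that the threshold of $v$ is either $0$ for some schedule, or $\frac12$ for all schedules.*

*Proof.* We reduce from emptiness of probabilistic automata. Given two stochastic matrices $M_0,M_1$ with entries in $\{0,\frac12,1\}$ and a unit vector $f$ with $f_1=0$, it is undecidable whether some product $M$ of these matrices has $(Mf)_1>\frac12$ ([4]; see [10, Theorem 1]). Put $A_i=2M_i$ and $w=\mathbf 1-2f$. The question becomes whether some product $A$ of $A_0,A_1$ has $(Aw)_1<0$. Let $1<\beta'<\beta''\le2$ be the two values of $\beta$.

*Circuits under a schedule.* In the proof of Lemma 4.6, replace $\pm s$ by the sinks $\pm1$. The gates are then exact on circuit inputs of absolute value at most $2^{-S}(\beta'-1)$. Every path from the output to an input has length $D$. So the output at time $t$ is $(\beta_t\cdots\beta_{t+D-1})^{-1}$ times $\Psi$ applied to the inputs at time $t+D$.

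*Reading the schedule.* Choose positive integers $p,q$ with $\beta'<p/q<\beta''$. The vertex $\langle1,0\rangle$ has value $1/\beta_t$ at time $t$. Pass it and the sink $-1$ through equally long chains of delays, and then through a circuit for $(a,b)\mapsto pa+qb$. For any large $j$, this gives a *sensor* whose value at time $t$ is
$$(\beta_t\cdots\beta_{t+j-1})^{-1}\,(p/\beta_{t+j}-q).$$
The sign of the sensor reveals $\beta_{t+j}$. Its absolute value tends to $0$ as $j$ grows, and for fixed $j$ it has a positive lower bound. Its negative is built symmetrically. Let $a$ and $r$ be the sensors for $j$ and $j+1$.

*Multiplying matrices.* Define
$$\mathrm{sel}(a;X,Y)=\max(\min(a,X),\min(-a,Y)).$$
Provided that $|X|,|Y|\le|a|$, this equals $X$ for $a>0$ and $Y$ for $a<0$. Introduce a vertex $x_i$ for each state of the automaton, as the output of the monotone circuit
$$\mathrm{sel}\big(r;\ w_i,\ \mathrm{sel}(a;(A_0x)_i,(A_1x)_i)\big),$$
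padded with delays to a common depth $D$. The sensors enter these circuits directly, while the vertices $x_i$ and the sinks $w_i=\pm1$ enter through $E$ delays. First choose $j$ so that the sensors are small enough to be circuit inputs. Then choose $E$ so that $2(\beta')^{-E}$ is less than $\frac12$ and less than the lower bounds on the sensors.

With $L=D+E$, the value vector $x^t$ is $(\beta_t\cdots\beta_{t+L-1})^{-1}$ times one of
$$w,\qquad A_0x^{t+L},\qquad A_1x^{t+L}.$$
The choice is made by $\beta_{t+D+j}$ and $\beta_{t+D+j+1}$. Follow the times $t,t+L,t+2L,\dots$. If $w$ is never chosen, then $x^t=0$, since each stage shrinks the maximum norm by a factor of at least $2$. Otherwise, $x^t$ is a positive multiple of $Aw$ for some product $A$, possibly empty. The stages read disjoint positions of the schedule, so every product is produced by some finite block of factors.

*Amplifying the answer.* Choose $\ell$ with $(2/\beta')^\ell\ge16$. Let $y$ be a switch of length $\ell$ with input $d=\mathrm{neg}(x_1)$, and let $v=\mathrm{amp}^\ell(y)$. At all times, $d^t\le0$ and $y^t\le0$.

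If no product has $(Aw)_1<0$, then $d^t=0$ for all $t$, under every schedule. The greatest solution then has $y^t=0$ for all $t$, and the threshold of $v$ is $\frac12$.

Otherwise, there are $c>0$ and a finite block of factors that forces $d^t\le-c$ whenever it starts at time $t$. The equation of the switch always gives $y^t\le d^{t+3}/8$. During a run of the factor $\beta'$, it also gives
$$y^t\le\max\big(2y^{t+\ell+3},-\tfrac18\big).$$
Use $\beta'$ until time $\ell+n(\ell+3)+3$, and start the block there. Then $y^\ell\le\max(-2^nc/8,-\frac18)$, which equals $-\frac18$ for large $n$. Hence $g^0_v=-1$, and the threshold of $v$ is $0$. ∎

## 6 Discussion and Future Research

Redistribution acts on budgets in a simple way, but its effect on the winner is constrained by little beyond semicontinuity and arithmetic. In particular, no general monotonicity principle can guide a regulator. Our results also clarify the difficulty anticipated in [1, Remark 3.3]. For a constant factor, the whole curve can be computed without following the dynamics of a play. Once the factor may vary, the threshold encodes arbitrary matrix products, and the regulator's problem is undecidable.

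Theorem 4.2 holds up to the factor $\sigma^k$, and Theorem 4.12 up to an arbitrarily small error. We do not know an exact description of the curves themselves, or whether the least $k$ for a given admissible function is computable.

It would also be interesting to characterize the curves for other objectives and bidding rules. For Büchi or parity objectives, we expect least and greatest fixed points to alternate, so that semicontinuity is lost. When bids are paid to the bank, the equations are no longer piecewise linear, and algebraic functions should take the place of rational ones.

## References

[1] S. Almagor, G. Avni and N. Dafni. Robin Hood reachability bidding games. *AAMAS*, 2025. Full version: arXiv:2412.17718.

[2] G. Avni, E. K. Goharshady, T. A. Henzinger and K. Mallik. Bidding games with charging. *CONCUR*, 2024. arXiv:2407.06288.

[3] J. Berstel and C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.

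[4] A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.

[5] K. Etessami, C. Papadimitriou, A. Rubinstein and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. *ITCS*, 2020.

[6] A. J. Lazarus, D. E. Loeb, J. G. Propp, W. R. Stromquist and D. H. Ullman. Combinatorial games under auction play. *Games and Economic Behavior* 27, 1999.

[7] E. Lehrer, E. Solan and O. N. Solan. The value functions of Markov decision processes. *Operations Research Letters* 44, 2016.

[8] D. A. Lind. The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory and Dynamical Systems* 4, 1984.

[9] K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Mathematical Journal* 11, 1964.

[10] G. Rote. Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035, 2024.

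[11] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1976.
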